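\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rk}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ran}{ran}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pe}{P_{\rm e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\allowdisplaybreaks

\begin{document}
\title{Error Exponents and Key Lengths for Covert Communication over Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the decoding error can vanish in covert communication over memoryless classical-quantum channels with finite input alphabets and finite-dimensional outputs. Encoders are deterministic, and the adversary's relative entropy over $n$ channel uses is at most $\delta_n$, where $\delta_n\to0$ and $n\delta_n/\log^2n\to\infty$. For channels obeying the square root law, we give a single-letter region of achievable message lengths, key lengths, and error exponents, all in units of $\sqrt{n\delta_n}$. We prove a matching lower bound on the error at every rate and key length for every binary-input channel, and for larger alphabets under a cycle condition. Without that condition, the bounds match above an explicit rate threshold. Optimal codes may have to mix codewords of different compositions: on channels with three inputs, mixing can exceed the exponent of i.i.d.\ random coding by an arbitrarily large factor. For channels obeying the square root-log law, we determine the exponent at every rate and for every finite alphabet, and show that a symbol-by-symbol measurement attains it. This also closes the gap between the bounds of Bullock \emph{et al.}\ on the square root-log covert capacity.
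\end{abstract}

\section{Introduction}\label{sec:intro}
A covert transmission must be hidden as well as decoded. Alice sends a message to Bob while an adversary, Willie, tests whether she is sending anything other than a designated innocent symbol. Staying hidden limits the number of non-innocent symbols that she may use. These few symbols must both carry the message and protect it from noise, so covertness limits reliability as well as throughput.

The throughput is well understood. The square root law (SRL) was found for Gaussian channels in \cite{bash13}, and its constant was determined for discrete memoryless channels (DMCs) in \cite{bloch16,wwz16}. Bullock \emph{et al.}\ \cite{bullock} treat classical-quantum channels; see also \cite{wang16}. Apart from channels that permit a positive rate or no covert communication, they find two regimes:
\begin{enumerate}[label=(\Alph*)]
\item \emph{Square root law.} Each of Bob's states lies in the support of his innocent state. The covert capacity $L_{\rm SRL}$ and an associated key length are given in \cite[Ths.~1 and~2]{bullock}. The codes there operate at rates tending to capacity, and the best error probability at lower rates is not determined.
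\item \emph{Square root-log law.} One of Bob's states leaves that support. For binary inputs, the bounds in \cite[Sec.~IV-B]{bullock} are proportional to $\frac12+\xi$, where $\xi$ describes the decay of the covertness level. Their achievability reaches $\xi=\frac16$, while their converse allows $\xi=\frac12$.
\end{enumerate}

Error exponents for covert communication over binary-input DMCs were introduced by Tahmasbi, Bloch, and Tan \cite{tbt17}, whose bounds agree on part of the parameter range. Two related classical problems with sparse inputs have reliability functions that are known at all rates: binary-input channels per unit energy \cite{gallager87} and the Poisson channel \cite{wyner88}. For classical-quantum channels without covertness, Dalai \cite{dalai13} proved the sphere-packing and zero-rate converses. Achievability above the critical rate is due to Renes \cite{renes} and Li and Yang \cite{liyang}. Cheng and Liu \cite{chengliu} proved a one-shot version, and cost constraints are treated in \cite{cost}. These converses concern exponents of order $n$ and are not tight at general positive rates below the critical rate.

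We obtain three results, under the assumptions in Section~\ref{sec:prereq}.

First, in regime (A), we characterize the tradeoff between message length, key length, and error exponent (Theorems~\ref{thm:ach} and~\ref{thm:conv}). The characterization holds at all rates under a cycle condition on Bob's states, and above an explicit rate otherwise. Every binary-input channel meets the condition. For such a channel, with covertness level $\delta_n$, message length $R\sqrt{n\delta_n}$, and key length $J\sqrt{n\delta_n}$, the optimal exponent in units of $\sqrt{n\delta_n}$ is
\begin{equation}\label{eq:binary}
E(R,J)=\max_{0\le s\le1}s\left[\lambda D_{\frac1{1+s}}(\sigma_1\|\sigma_0)-R\right],\qquad
\lambda=\min\left\{\sqrt{\frac2{\eta_1}},\frac{R+J}{D(\rho_1\|\rho_0)}\right\}.
\end{equation}
Here $\sigma_x$ and $\rho_x$ are Bob's and Willie's states, $D_\alpha$ is the Petz--R\'enyi divergence, and $\eta_1=\eta(\rho_1\|\rho_0)$ is the constant in \cite[Lem.~1]{bullock}.

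Second, the answer for larger alphabets is not the random coding exponent optimized over the input distribution. When $\delta_n\to0$, Willie's relative entropy depends to leading order only on the \emph{average} composition of the codewords, provided that there are enough of them. Alice can therefore give different codewords different compositions. This leaves $L_{\rm SRL}$ unchanged, but it can multiply the exponent by an arbitrarily large factor (Corollary~\ref{cor:gain}).

Third, in regime (B), we determine the exponent for every finite alphabet and every rate (Theorem~\ref{thm:log}). A symbol-by-symbol measurement is optimal, and every $\xi\le\frac12$ is attained (Corollary~\ref{cor:log}).

At low rates our converse splits the codeword, as in the straight-line bound of Shannon, Gallager, and Berlekamp \cite{sgb}. Their argument conditions on the output of the first part, which cannot be done for a quantum output. We instead follow a spectral function of the code's Gram operator as the remaining parts are attached (Lemma~\ref{lem:main}).

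Section~\ref{sec:prereq} sets up the model and states the lemmas. Section~\ref{sec:srl} treats the SRL. Section~\ref{sec:special} covers binary inputs, the gain from mixing, and the square root-log law. Section~\ref{sec:disc} describes what remains open.

\section{Prerequisites}\label{sec:prereq}
\subsection{Notation}
Hilbert spaces are finite-dimensional and logarithms are natural. For Hermitian $A$, $\{A>t\}$ is the projector onto the eigenspaces with eigenvalues exceeding $t$. We write $D(\alpha\|\beta)=\Tr[\alpha(\log\alpha-\log\beta)]$ and $[a]^+=\max\{a,0\}$. For $v\in\mathbb R_+^N$, we let $|v|=\sum_xv_x$, and $e_x$ is the $x$th coordinate vector. Positive constants $c$ and $C$ do not depend on $n$ and may change between lines.

\subsection{Channel Model}
The input alphabet is $\mathcal X=\{0,1,\ldots,N\}$, with $0$ innocent. Input $x$ gives Bob the state $\sigma_x$ and Willie the state $\rho_x$. A word $\bx$ gives them $\sigma(\bx)=\bigotimes_i\sigma_{x_i}$ and $\rho(\bx)=\bigotimes_i\rho_{x_i}$. Its \emph{composition} $t(\bx)\in\mathbb Z_+^N$ counts the occurrences of each non-innocent letter.

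As in \cite{bullock}, we assume throughout that $\supp\rho_x\subseteq\supp\rho_0$ for all $x$, and that $\rho_0$ is not a mixture of $\rho_1,\ldots,\rho_N$. We restrict Willie's space so that $\rho_0$ is invertible. The vector $d$ with entries $d_x=D(\rho_x\|\rho_0)$, $x\ne0$, is then finite and strictly positive.

Let $\Pi_0$ project onto $\supp\sigma_0$, and let $\kappa_x=\Tr[(I-\Pi_0)\sigma_x]$. We speak of an \emph{SRL channel} if all $\kappa_x$ vanish, and in that case we take $\sigma_0$ to be invertible. Otherwise we speak of a \emph{square root-log channel}.

\subsection{Covert Communication Scheme, Reliability, and Covertness}
A scheme has words $\bx(m,k)\in\mathcal X^n$ for $M$ messages and $K$ keys, and a measurement $\{\Lambda_{m,k}\}_m$ for each key. The message and key are independent and uniform. Bob's error probability and Willie's state are
\[
\Pe=\frac1{MK}\sum_{m,k}\Tr[\sigma(\bx(m,k))(I-\Lambda_{m,k})],\qquad
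\bar\rho^n=\frac1{MK}\sum_{m,k}\rho(\bx(m,k)).
\]
We fix a sequence $\delta_n$ such that
\begin{equation}\label{eq:delta}
\delta_n\to0,\qquad w_n/\log n\to\infty,\qquad\text{where } w_n\triangleq\sqrt{n\delta_n}.
\end{equation}
A sequence of schemes is \emph{covert} if $D(\bar\rho^n\|\rho_0^{\otimes n})\le\delta_n$ for all large $n$.

\begin{defn}\label{def:ach}
For an SRL channel, a triple $(R,E,J)$ with $R,E\in(0,\infty)$ and $J\in[0,\infty]$ is \emph{achievable} if some covert sequence of schemes has
\[
\lim_{n\to\infty}\frac{\log M}{w_n}=R,\qquad
\liminf_{n\to\infty}\frac{-\log\Pe}{w_n}\ge E,\qquad
\limsup_{n\to\infty}\frac{\log K}{w_n}\le J.
\]
The \emph{reliability function} $E(R,J)$ is the supremum of the achievable $E$, and is zero if there are none.
\end{defn}

\subsection{Covert States and Their Mixtures}
For $v\in\mathbb R_+^N$ define
\[
\Delta(v)=\sum_{x\ne0}v_x(\rho_x-\rho_0),\qquad
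\eta(v)=\int_0^\infty\Tr\left[\left(\Delta(v)(\rho_0+tI)^{-1}\right)^2\right]dt .
\]
Taylor expansion at the invertible state $\rho_0$ gives (cf.\ \cite[Lem.~1]{bullock}, \cite{wang16})
\begin{equation}\label{eq:taylor}
D(\rho_0+\Delta(v)\|\rho_0)=\tfrac12\eta(v)+O(|v|^3).
\end{equation}
Since $\rho_0$ is not a mixture of the other states, $\|\Delta(v)\|_1\ge c|v|$. Hence
\[
\cV=\{v\in\mathbb R_+^N:\eta(v)\le2\}
\]
is compact and convex. In this notation, $L_{\rm SRL}=\max_{v\in\cV}\sum_xv_xD(\sigma_x\|\sigma_0)$.

Let $\mu_n=w_n/n$, so that $n\mu_n^2=\delta_n$. Let $p_v$ be the i.i.d.\ law on $\mathcal X^n$ under which each letter $x\neq0$ has probability $\mu_nv_x$. It gives Willie the state $\tau_v^{\otimes n}$, where $\tau_v=\rho_0+\mu_n\Delta(v)$. For $0<\epsilon<1$, let $p_{v,\epsilon}$ be $p_v$ conditioned on the componentwise inequality $t(\bx)\ge(1-\epsilon)w_nv$. By the Chernoff bound, this event has probability at least $1-Ne^{-cw_n}$.

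\begin{lem}\label{lem:mix}
For fixed $v^1,\ldots,v^r\in\mathbb R_+^N$ with average $\bar v$,
\[
D\Big(\frac1r\sum_j\tau_{v^j}^{\otimes n}\,\Big\|\,\rho_0^{\otimes n}\Big)=\delta_n\left(\tfrac12\eta(\bar v)+o(1)\right).
\]
\end{lem}

\begin{lem}\label{lem:cover}
Fix $v$ and $\epsilon$. Draw $A_n$ words $\mathbf X_i$ independently from $p_{v,\epsilon}$, where $\liminf(\log A_n)/w_n>v\cdot d$. Then, for large $n$,
\[
\Ex\Big\|\frac1{A_n}\sum_i\rho(\mathbf X_i)-\tau_v^{\otimes n}\Big\|_1\le e^{-cw_n}.
\]
\end{lem}
Appendices~\ref{ap:mix} and~\ref{ap:cover} contain the proofs.

\subsection{Lemmas and Definitions}
For an SRL channel and $x\neq0$, set
\[
\varphi_x(u)=-\log\Tr[\sigma_x^{1-u}\sigma_0^u],\qquad
G_x(s)=(1+s)\,\varphi_x\Big(\frac s{1+s}\Big)=sD_{\frac1{1+s}}(\sigma_x\|\sigma_0),
\]
for $0\le u<1$ and $s\ge0$. The trace is a positive combination of exponentials in $u$, and it is at most one by H\"older's inequality. So $\varphi_x$ is nonnegative and concave, and it extends smoothly to $u=1$. Since $G_x''(s)=\varphi_x''(\frac s{1+s})/(1+s)^3$, $G_x$ is concave too. At zero,
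\[
G_x(0)=0,\qquad G_x'(0)=D_x\triangleq D(\sigma_x\|\sigma_0),\qquad G_x''(0)=-V_x,
\]
where $V_x$ is the relative entropy variance of $\sigma_x$ with respect to $\sigma_0$. We write $G(s)=(G_x(s))_{x\ne0}$.

\begin{defn}[Admissible compositions]
Given $(R,E,J)$, let
\begin{equation}\label{eq:g}
g(v)=\max_{0\le s\le1}\frac{v\cdot G(s)}{E+sR},\qquad
\cA=\{v\in\mathbb R_+^N:\ g(v)\ge1,\ v\cdot d\le R+J\}.
\end{equation}
\end{defn}

The function $g$ is continuous and satisfies the hypotheses of the next lemma.

\begin{lem}\label{lem:hull}
Let $g:\mathbb R_+^N\to\mathbb R_+$ be nondecreasing, positively homogeneous, and subadditive. Then
$\conv\{v:g(v)\ge1\}=\{v\in\mathbb R_+^N:\sum_xv_xg(e_x)\ge1\}$.
\end{lem}
\begin{IEEEproof}
One inclusion follows from $g(v)\le\sum_xv_xg(e_x)$. For the other, let $S=\sum_xv_xg(e_x)\ge1$, and let $v^0$ be the part of $v$ on the letters with $g(e_x)=0$. Then $v$ is the mixture, over the remaining letters, of the points $v^0+Se_x/g(e_x)$ with weights $v_xg(e_x)/S$. Each of these points has $g\ge1$.
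\end{IEEEproof}

For achievability we use the following bound of Cheng and Liu.

\begin{lem}[{\cite[Sec.~3]{chengliu}}]\label{lem:cl}
Draw $M$ codewords independently from a law $p$ on the inputs of a classical-quantum channel $z\mapsto\alpha_z$. For $0\le s\le1$, the expected minimum average error probability is at most
$2M^s\Tr\big[\big(\sum_zp(z)\alpha_z^{1/(1+s)}\big)^{1+s}\big]$.
\end{lem}

The converse uses the distributions of Nussbaum and Szko{\l}a \cite{ns09}.

\begin{defn}[Overlap]\label{def:overlap}
For positive semidefinite operators with spectral decompositions $\alpha=\sum_a\lambda_a|a\rangle\langle a|$ and $\beta=\sum_b\nu_b|b\rangle\langle b|$, let $P(a,b)=\lambda_a|\langle a|b\rangle|^2$ and $Q(a,b)=\nu_b|\langle a|b\rangle|^2$. Their overlap is
\[
\Omega(\alpha,\beta)=\sum_{a,b}\min\{P(a,b),Q(a,b)\}=\int_0^\infty\Tr[\{\alpha>t\}\{\beta>t\}]\,dt .
\]
\end{defn}

\begin{lem}\label{lem:ns}
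There is a constant $C$, depending only on the channel, such that for all $r>0$ and all words $\bx,\by$ of equal length that differ in at most $\ell$ positions,
\[
\Omega(\sigma(\bx),r\sigma(\by))\ge\tfrac12e^{-C\sqrt\ell}\inf_{0<u<1}r^u\Tr[\sigma(\bx)^{1-u}\sigma(\by)^u].
\]
\end{lem}
This is the standard tilting estimate of \cite{sgb,dalai13}; a proof is included in Appendix~\ref{ap:ns}. The next lemma is our main tool, and is proved in Appendix~\ref{ap:main}.

\begin{lem}\label{lem:main}
Let $q\ge0$ be an integer and $0<\epsilon\le1$. Consider $M$ equiprobable product states $\alpha_m\otimes\beta_m^{1}\otimes\cdots\otimes\beta_m^{q}$ with $\Omega(\beta_i^l,\beta_j^l)\ge\epsilon$ for all $i,j,l$. For every state $\beta$ on the first factor and every $r>0$, every joint measurement has average error probability
\begin{equation}\label{eq:main}
\Pe\ge\frac1{24M}\Big(\frac\epsilon2\Big)^{q+1}\Big[\sum_{m=1}^M\Omega(\alpha_m,r\beta)-2r\Big].
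\end{equation}
\end{lem}

\section{Square Root Law}\label{sec:srl}
\subsection{Achievability}\label{sec:ach}

\begin{thm}[Achievability]\label{thm:ach}
For an SRL channel, $(R,E,J)$ is achievable if
\begin{equation}\label{eq:region}
\conv(\cA)\cap\cV\ne\emptyset .
\end{equation}
\end{thm}

Thus the reliability and key constraints apply to each composition in the code, while the covertness constraint applies to their average. By Lemma~\ref{lem:hull}, when $J=\infty$ condition \eqref{eq:region} reads
\begin{equation}\label{eq:unlimited}
\max_{v\in\cV}\ \sum_{x\ne0}v_x\max_{0\le s\le1}\frac{G_x(s)}{E+sR}\ge1 .
\end{equation}
Each letter has its own parameter $s$. With a single composition, the maximum over $s$ would stand outside the sum.

\begin{IEEEproof}[Proof (Theorem~\ref{thm:ach})]
\textbf{Construction:}
Fix $0<\epsilon<1$. Approximating the weights of a convex combination by rationals, we find points $a^1,\ldots,a^r\in\cA$, possibly repeated, such that the points $v^j=(1-\epsilon)a^j$ have an average $\bar v$ with $\eta(\bar v)<2$. If $J=\infty$, replace it by $\max_ja^j\cdot d$. Let $M=\lceil e^{Rw_n}\rceil$ and $K'=\lceil e^{Jw_n}\rceil$. The key is a pair $(j,k')$ with $j\le r$ and $k'\le K'$. Draw all words $\bx(m,j,k')$ independently, using the law $p_{v^j,\epsilon}$ for index $j$.

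\noindent\textbf{Reliability analysis:}
Bob knows $j$. Write $v=v^j$, and choose $s\in[0,1]$ with $a^j\cdot G(s)\ge E+sR$. Put $b=1/(1+s)$ and $z_x=\Tr[\sigma_x^b\sigma_0^{1-b}]\in(0,1]$. We bound the indicator of the conditioning event by an exponential, as Gallager does for cost constraints \cite[Sec.~7.3]{gallager68}. For large $n$,
\[
p_{v,\epsilon}(\bx)\le2p_v(\bx)\prod_{x\ne0}z_x^{(1-\epsilon)w_nv_x-t_x(\bx)} .
\]
Consequently,
\[
\sum_\bx p_{v,\epsilon}(\bx)\sigma(\bx)^b\preceq2\Big(\prod_{x\ne0}z_x^{(1-\epsilon)w_nv_x}\Big)B_n^{\otimes n},\qquad
B_n=\sigma_0^b+\mu_n\sum_{x\neq0}v_x\Big(\frac{\sigma_x^b}{z_x}-\sigma_0^b\Big).
\]
Since $bs=1-b$, the term of first order in $\mu_n$ in $\Tr[B_n^{1+s}]$ is
\[
(1+s)\mu_n\sum_{x\ne0}v_x\Tr\big[\sigma_0^{1-b}(\sigma_x^b/z_x-\sigma_0^b)\big]=0 .
\]
Hence $(\Tr[B_n^{1+s}])^n=(1+O(\mu_n^2))^n=O(1)$. Lemma~\ref{lem:cl} and the monotonicity of $A\mapsto\Tr[A^{1+s}]$ bound the expected error for this $j$ by
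\begin{equation}\label{eq:achPe}
CM^se^{-(1-\epsilon)w_nv\cdot G(s)}\le C'e^{-w_n(E-2\epsilon(E+R))}.
\end{equation}

\noindent\textbf{Covertness analysis:}
Let $\omega_n=\frac1r\sum_j\tau_{v^j}^{\otimes n}$ and $T=\frac12\|\bar\rho^n-\omega_n\|_1$. Since $v^j\cdot d<R+J$ for each $j$, Lemma~\ref{lem:cover} gives $\Ex T\le e^{-cw_n}$. By \cite{audenaert}, the entropies of two states in dimension $k$ at trace distance $T$ differ by at most $T\log k+h(T)$, where the binary entropy satisfies $h(T)\le2\sqrt T$. Also, $\|\log\rho_0^{\otimes n}\|_\infty=O(n)$. Therefore
\[
\Ex\left|D(\bar\rho^n\|\rho_0^{\otimes n})-D(\omega_n\|\rho_0^{\otimes n})\right|\le Cn\,\Ex\sqrt T\le Cne^{-cw_n/2}=o(\delta_n),
\]
by \eqref{eq:delta}. Lemma~\ref{lem:mix} now gives $\Ex D(\bar\rho^n\|\rho_0^{\otimes n})\le(1-c_0)\delta_n$ for some $c_0>0$ and all large $n$.

\noindent\textbf{Identification of a specific code:}
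By Markov's inequality, covertness fails with probability at most $1-c_0$. The error exceeds $2/c_0$ times the right side of \eqref{eq:achPe} with probability at most $c_0/2$. Some codebook avoids both events. Finally, let $\epsilon$ decrease to zero with $n$, slowly enough that these estimates hold and that the logarithms of $r$, $C'$, and $1/c_0$ are $o(w_n)$.
\end{IEEEproof}

\subsection{Converse}\label{sec:conv}
The converse needs one of two hypotheses. The first ensures that two words of the same composition are easiest to distinguish, in exponent, when their non-innocent symbols occupy disjoint positions.

\begin{defn}[Cycle condition]
Bob's states satisfy the \emph{cycle condition} if, for all $0<u<1$ and all distinct $x_1,\ldots,x_k\in\mathcal X$ with $k\geq2$ and $x_{k+1}=x_1$,
\begin{equation}\label{eq:cycle}
\prod_{i=1}^k\Tr[\sigma_{x_i}^{1-u}\sigma_{x_{i+1}}^u]\ge\prod_{i=1}^k\left(\Tr[\sqrt{\sigma_{x_i}}\sqrt{\sigma_0}]\right)^2 .
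\end{equation}
\end{defn}

For binary inputs, \eqref{eq:cycle} says that $\varphi_1(u)+\varphi_1(1-u)\le2\varphi_1(\frac12)$, which holds by concavity. The condition also holds when Bob's channel consists of parallel binary-input subchannels and each letter switches on some subset of them. Indeed, around a cycle each subchannel is switched on and off equally often, and at most once for each letter that uses it. The binary inequality then applies to each subchannel.

The second hypothesis involves
\[
\theta=\min_{x:\,G_x'(1)>0}\frac{G_x(1)}{G_x'(1)}-1,
\]
with $\theta=\infty$ if there is no such $x$. Concavity gives $\theta\ge0$. It gives $\theta>0$ if $V_x>0$ for every $x$ with $\sigma_x\ne\sigma_0$.

\begin{thm}[Converse]\label{thm:conv}
Consider an SRL channel, and suppose that the cycle condition holds or that $E\le\theta R$. If $(R,E,J)$ is achievable, then \eqref{eq:region} holds.
\end{thm}

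\begin{cor}\label{cor:exact}
For an SRL channel satisfying the cycle condition, \eqref{eq:region} is necessary and sufficient for achievability. For an arbitrary SRL channel, it is necessary and sufficient whenever $R>L_{\rm SRL}/(1+\theta)$.
\end{cor}
\begin{IEEEproof}[Proof (Corollary~\ref{cor:exact})]
Only the second statement needs an argument. Since $G_x(s)\le sD_x$, we have $g(v)\le\sum_xv_xD_x/(E+R)$. So \eqref{eq:region} implies
\begin{equation}\label{eq:ER}
E+R\le L_{\rm SRL}.
\end{equation}
If $\theta<\infty$ and $R>L_{\rm SRL}/(1+\theta)$, suppose first that $\theta>0$. Theorem~\ref{thm:conv} then excludes $E=\theta R$, and hence all larger $E$. It applies directly to all smaller $E$, and to all $E$ if $\theta=\infty$. If $\theta=0$, then $R>L_{\rm SRL}$ and nothing is achievable by \cite[Th.~2]{bullock}.
\end{IEEEproof}

We first bound the error of a code that has a single composition. Covertness plays no part in this step.

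\begin{lem}\label{lem:cc}
Assume the hypotheses of Theorem~\ref{thm:conv} on the channel, $R$, and $E$. For $n$ in an infinite set, consider codes of $M_n$ words, all of composition $t_n$. Suppose that $(\log M_n)/w_n\to R$, $t_n/w_n\to v$, and $g(v)<1$. Then $\limsup(-\log\Pe)/w_n<E$.
\end{lem}
\begin{IEEEproof}
For $0<a\le1$ let
\[
F(a)=\max_{0\le s\le1}[a\,v\cdot G(s)-sR].
\]
Since $g(v)<1$, we have $F(1)<E$. We show that the limit superior is at most $F(1)$.

\emph{A sphere-packing estimate.}
Suppose that $a\,v\cdot G'(1)<R$. Let $\alpha_m$ be Bob's states for $e^{(R+o(1))w_n}$ words of a common length and a common composition $(av+o(1))w_n$. Let $\beta$ be the innocent state of that length. By concavity, $a\,v\cdot G(s)\le F(a)+sR$ for all $s\ge0$. Dividing by $1+s$ shows that
\[
f(u)\triangleq a\sum_xv_x\varphi_x(u)-u(R-F(a))\le F(a),\qquad0\le u\le1 .
\]
The inequality is strict at $u=1$, because $\varphi_x(1)=\lim_{s\to\infty}G_x(s)/(1+s)\le G_x'(1)$. Hence, for each $\zeta>0$,
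\[
\max_{0\le u\le1}[f(u)+u\zeta]<F(a)+\zeta .
\]
Put $r=e^{(R-F(a)-\zeta)w_n}$. Lemma~\ref{lem:ns} gives $\Omega(\alpha_m,r\beta)\ge e^{-(F(a)+\zeta-c)w_n}$ for some $c>0$ and all large $n$. It follows that, for large $n$,
\begin{equation}\label{eq:sp}
\sum_m\Omega(\alpha_m,r\beta)-2r\ge e^{(R-F(a)-\zeta)w_n}.
\end{equation}

\emph{Case 1: $v\cdot G'(1)<R$.}
Apply \eqref{eq:sp} with $a=1$, and Lemma~\ref{lem:main} with $q=0$ and $\epsilon=1$. Then let $\zeta\to0$.

\emph{Case 2: $v\cdot G'(1)\ge R$.}
Here $E>v\cdot G(1)-R\ge(1+\theta)\,v\cdot G'(1)-R\ge\theta R$, so the cycle condition holds by hypothesis. Put $a_0=R/(v\cdot G'(1))\le1$. Fix $0<a<a_0$ and an integer $q\ge1$.

Assign the $n$ positions independently to blocks $0,1,\ldots,q$, with probability $a$ for block $0$ and $(1-a)/q$ for each other block. By Chebyshev's inequality, with probability tending to one, all non-innocent letter counts of a given word in all blocks are within $w_n^{2/3}$ of their means. Fix an assignment for which at least half the words have this property. There are only polynomially many possible lists of counts, as a function of $w_n$. So a fraction $e^{-o(w_n)}$ of the words share one such list. Keep those words. The error of the original code is at least $e^{-o(w_n)}$ times the error of this subcode.

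Let $\by$ and $\by'$ be the restrictions of two retained words to a block $l\ge1$. They have the same composition $t^l=((1-a)v/q+o(1))w_n$. In the directed multigraph on $\mathcal X$ with edges $(y_i,y_i')$, each vertex therefore has equal in-degree and out-degree. Its edges split into loops and simple cycles. Applying \eqref{eq:cycle} to the cycles, and noting that each loop contributes a factor of one, we get
\[
\Tr[\sigma(\by)^{1-u}\sigma(\by')^u]\ge\prod_i\left(\Tr[\sqrt{\sigma_{y_i}}\sqrt{\sigma_0}]\right)^2=e^{-t^l\cdot G(1)} .
\]
By Lemma~\ref{lem:ns}, all overlaps within blocks $1,\ldots,q$ are at least
\[
\epsilon_n=\exp\left(-\frac{1-a}q\,w_n\,v\cdot G(1)-o(w_n)\right).
\]
Lemma~\ref{lem:main}, with \eqref{eq:sp} applied to block $0$, yields
\[
\limsup\frac{-\log\Pe}{w_n}\le F(a)+\zeta+\Big(1+\frac1q\Big)(1-a)\,v\cdot G(1).
\]
Let $\zeta\to0$, $q\to\infty$, and $a\uparrow a_0$. The concave function defining $F(a_0)$ is stationary at $s=1$, so $F(a_0)=a_0\,v\cdot G(1)-R$. The right side thus tends to $v\cdot G(1)-R\le F(1)$.
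\end{IEEEproof}

\begin{IEEEproof}[Proof (Theorem~\ref{thm:conv})]
Take a sequence of schemes achieving $(R,E,J)$. Let $U_n=t(\bx(m,k))/w_n$ for a uniformly random pair $(m,k)$, and let $\bar v_n=\Ex U_n$.

\emph{Step 1: the mean composition.}
As in \cite[Sec.~III-B]{bullock}, subadditivity of entropy and convexity of relative entropy give
\[
\delta_n\ge D(\bar\rho^n\|\rho_0^{\otimes n})\ge nD(\rho_0+\mu_n\Delta(\bar v_n)\|\rho_0).
\]
By Pinsker's inequality the right side is at least $c\delta_n|\bar v_n|^2$, so $\bar v_n$ is bounded. By \eqref{eq:taylor}, $\eta(\bar v_n)\le2+o(1)$. Every limit point of $\bar v_n$ therefore lies in $\cV$.

\emph{Step 2: reliability.}
We claim that, for every $\epsilon>0$,
\begin{equation}\label{eq:step2}
\Pr[g(U_n)\le1-\epsilon]\to0 .
\end{equation}
Since $\Pr[|U_n|>B]\le C/B$, it suffices to prove this with the added restriction $|U_n|\le B$, for each fixed $B$. Suppose that this fails. At most $(Bw_n+1)^N$ compositions meet the restriction. Along a subsequence, some composition $t_n$ thus has probability $\pi_n=e^{-o(w_n)}$ and satisfies $t_n/w_n\to v$ with $g(v)\le1-\epsilon$.

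At least a fraction $\pi_n/2$ of the keys have at least $\pi_nM/2$ words of composition $t_n$. For one of these keys, those words form a code with error at most $4\Pe/\pi_n^2$. This contradicts Lemma~\ref{lem:cc}.

If $J=\infty$, then \eqref{eq:step2} gives $\sum_x\bar v_{n,x}\,g(e_x)\ge\Ex g(U_n)\ge1-o(1)$. Step~1 and Lemma~\ref{lem:hull} finish the proof in this case.

\emph{Step 3: the key.}
Let $J<\infty$. For a mixture of $k$ states $\alpha_i$ with weights $p_i$, the Holevo information is at most $\log k$. Hence
\begin{equation}\label{eq:almostconcave}
D\Big(\sum_ip_i\alpha_i\Big\|\rho_0^{\otimes n}\Big)\ge\sum_ip_iD(\alpha_i\|\rho_0^{\otimes n})-\log k .
\end{equation}
Let $\mathcal S$ consist of the pairs $(m,k)$ for which $D(\rho(\bx(m,k))\|\rho_0^{\otimes n})=t(\bx(m,k))\cdot d$ exceeds $\log(MK)$. Apply \eqref{eq:almostconcave} to the split of $\bar\rho^n$ into $\mathcal S$ and its complement, and drop the nonnegative term of the complement. Apply it again within $\mathcal S$. The result is
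\[
\delta_n+\log2\ge\Ex\,[w_nU_n\cdot d-\log(MK)]^+ .
\]
Thus $\Ex[U_n\cdot d-R-J]^+\to0$. Since every $d_x$ is positive, the sequence $U_n$ is uniformly integrable. Along a subsequence it converges in law to some $U$, with $\bar v_n\to\Ex U$. By the last limit and \eqref{eq:step2}, $U$ lies almost surely in the compact set $\cA$. Hence $\Ex U\in\conv(\cA)\cap\cV$.
\end{IEEEproof}

\begin{rk}\label{rk:needed}
Theorem~\ref{thm:conv} is false if both hypotheses are dropped. Let $\sigma_0=I/2$, $\sigma_1=|0\rangle\langle0|$, $\sigma_2=|1\rangle\langle1|$, and $\rho_1=\rho_2$. Choose $v=\lambda e_1\neq0$ with $\eta(v)<2$, and $J>v\cdot d$. Let the key select one of $\lceil e^{Jw_n}\rceil$ words drawn from $p_{v,1/2}$. The analysis in Section~\ref{sec:ach} supplies a covert choice of these words. Alice writes message bits, using letters $1$ and $2$, on the first $\lfloor\lambda w_n/2\rfloor$ non-innocent positions. This does not change Willie's state, and Bob makes no errors. Every $E$ is then achievable at this rate, contrary to \eqref{eq:ER}.
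\end{rk}

\section{Special Cases}\label{sec:special}
\subsection{Binary Inputs}
\begin{cor}\label{cor:binary}
For every binary-input SRL channel, every $R>0$, and every $J\in[0,\infty]$, the reliability function is \eqref{eq:binary}, with $\eta_1=\eta(e_1)$. When $J=0$, it is attained with no key.
\end{cor}
\begin{IEEEproof}
The cycle condition holds, $\cV=[0,\sqrt{2/\eta_1}]$, and $\cA$ is an interval. So \eqref{eq:region} is equivalent to $g(\lambda)\ge1$, that is, to $E\le\max_{0\le s\le1}[\lambda G_1(s)-sR]$. The construction needs only $r=1$, which gives $K=1$ when $J=0$.
\end{IEEEproof}

For $R\le\lambda G_1'(1)$, the exponent is $-2\lambda\log\Tr[\sqrt{\sigma_1}\sqrt{\sigma_0}]-R$. This is the range in which Lemma~\ref{lem:main} is needed with $q>0$.

\subsection{Gain from Mixing Compositions}
Call a sequence of schemes \emph{concentrated} if $U_n-\Ex U_n\to0$ in probability. Constant-composition codes are concentrated. So are typical codebooks drawn from a single law $p_v$, which is the ensemble used in \cite{bullock}. Let $E_{\rm conc}(R)$ be the reliability function of concentrated schemes with unlimited key.

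\begin{cor}\label{cor:gain}
For every $A>0$, there is an SRL channel with three inputs and four-dimensional outputs for which
\[
\lim_{R\uparrow L_{\rm SRL}}\frac{E(R,\infty)}{E_{\rm conc}(R)}>A .
\]
\end{cor}
\begin{IEEEproof}
Let $\beta_0\ne\beta_1$ be invertible qubit states, $\alpha_0=\operatorname{diag}(\frac13,\frac23)$, and $\alpha_1=\operatorname{diag}(1,0)$. Set
\begin{align*}
\sigma_0&=\tfrac I2\otimes\beta_0,&\sigma_1&=|0\rangle\langle0|\otimes\beta_0,&\sigma_2&=\tfrac I2\otimes\beta_1,\\
\rho_0&=\alpha_0\otimes\alpha_0,&\rho_1&=\alpha_1\otimes\alpha_0,&\rho_2&=\alpha_0\otimes\alpha_1 .
\end{align*}
Bob has two parallel binary-input subchannels, so the cycle condition holds. We have $\eta(v)=2(v_1^2+v_2^2)$, so $\cV$ is the unit quarter disc. Moreover, $G_1(s)=D_1s$ with $D_1=\log2$, and $G_2(s)=D_2s-\frac12V_2s^2+O(s^3)$ with $D_2,V_2>0$. The capacity is $L=\sqrt{D_1^2+D_2^2}$.

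For concentrated schemes, Steps~1 and~2 of the converse give $g(v)\ge1$ for some $v\in\cV$. The construction with $r=1$ shows that this condition is also sufficient. (Its codebook is concentrated with probability tending to one.) Thus
\[
E_{\rm conc}(R)=\max_{0\le s\le1}\left[\sqrt{G_1(s)^2+G_2(s)^2}-sR\right].
\]
The square root is smaller than $Ls$ for $s>0$, and it equals $Ls-D_2V_2s^2/(2L)+O(s^3)$. As $R\uparrow L$, this gives
\[
E_{\rm conc}(R)\sim\frac{L}{2D_2V_2}(L-R)^2 .
\]

For general schemes, \eqref{eq:unlimited} shows that $E=E(R,\infty)$ solves $g(e_1)^2+g(e_2)^2=1$ when $R<L$. By \eqref{eq:ER}, $E\to0$ as $R\uparrow L$. In this limit,
\begin{align*}
Rg(e_1)&=D_1R/(E+R)=D_1-O(E),\\
Rg(e_2)&=\max_{0<s\le1}\frac{G_2(s)/s}{1+E/(sR)}=D_2\left(1-(1+o(1))\sqrt{\frac{2EV_2}{LD_2}}\right).
\end{align*}
Squaring and adding gives $L^2-R^2\sim2D_2^2\sqrt{2EV_2/(LD_2)}$, so
\[
E(R,\infty)\sim\frac{L^3}{2D_2^3V_2}(L-R)^2 .
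\]
The ratio of the exponents tends to $1+(\log2)^2/D_2^2$. This exceeds $A$ when $\beta_1$ is close enough to $\beta_0$.
\end{IEEEproof}

\subsection{Square Root-Log Law}
Now let some $\kappa_x$ be positive. We call a pair $R,E\in(0,\infty)$ achievable if a covert sequence of schemes, with any key length, has
\[
\frac{\log M}{w_n\log(n/w_n)}\to R,\qquad\liminf\frac{-\log\Pe}{w_n}\ge E .
\]
Define
\[
H_x(s)=-\log(1-\kappa_x+\kappa_xe^{-s}),\qquad g_{\log}(v)=\sup_{s\ge0}\frac{v\cdot H(s)}{E+sR}.
\]
Since $0\le H_x(s)\le\kappa_xs$, the function $g_{\log}$ is finite and continuous. It satisfies the hypotheses of Lemma~\ref{lem:hull}.

\begin{thm}\label{thm:log}
For a square root-log channel with any finite input alphabet, $(R,E)$ is achievable if and only if
\begin{equation}\label{eq:logregion}
\max_{v\in\cV}\ \sum_{x\ne0}v_x\sup_{s\ge0}\frac{H_x(s)}{E+sR}\ge1 .
\end{equation}
Every achievable pair is attained with $\log K=o(w_n)$ and with the measurement $\{\Pi_0,I-\Pi_0\}$ applied to each symbol.
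\end{thm}

\begin{IEEEproof}
\textbf{Construction:}
By Lemma~\ref{lem:hull}, \eqref{eq:logregion} says that $\conv\{g_{\log}\ge1\}$ meets $\cV$. Choose $a^j$ and $v^j=(1-\epsilon)a^j$ as in Theorem~\ref{thm:ach}, now with $g_{\log}(a^j)\ge1$. Use the same ensemble with $K'=1$ and $M=\lceil(n/w_n)^{(1-\epsilon)^4Rw_n}\rceil$.

\noindent\textbf{Reliability analysis:}
Call the outcome $I-\Pi_0$ a click. Innocent symbols never click. Bob outputs the unique word for his key that is non-innocent at every click, if there is one. Fix $j$, and choose $s\ge0$ with $a^j\cdot H(s)\ge(1-\epsilon)(E+sR)$. Put $z_n=(1-\epsilon)^3Rw_n$. The number $Z$ of clicks satisfies
\[
\Pr[Z<z_n]\le e^{sz_n}\Ex e^{-sZ}\le e^{sz_n-(1-\epsilon)^2w_na^j\cdot H(s)}\le e^{-(1-\epsilon)^3Ew_n}.
\]
Given any set of at least $z_n$ clicks, the probability that a competing word covers it is, for large $n$, at most
\[
2M(\mu_n|v^j|)^{z_n}=\exp\left(-\epsilon z_n\log(n/w_n)+O(w_n)\right).
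\]
This is eventually smaller than $e^{-Cw_n}$ for every $C$.

\noindent\textbf{Covertness analysis:}
Since $(\log M)/w_n\to\infty$, Lemma~\ref{lem:cover} applies for each $j$. The covertness estimate, the choice of a codebook, and the limit $\epsilon\to0$ are as in Theorem~\ref{thm:ach}.

\noindent\textbf{Converse:}
Steps~1 and~2 of the proof of Theorem~\ref{thm:conv} use Bob's channel only through Lemma~\ref{lem:cc}. It therefore suffices to prove the analogue of that lemma. Consider codes of common composition $t_n$ with $t_n/w_n\to v$, $g_{\log}(v)\le1-2\epsilon$, and $\log M_n=(R+o(1))w_n\log(n/w_n)$, where $0<\epsilon<\frac12$. Let
\begin{equation}\label{eq:beta}
\beta_n=(1-\mu_n)\sigma_0+\mu_n\frac{I-\Pi_0}{\Tr[I-\Pi_0]} .
\end{equation}
Form the product distributions $P,Q$ of Definition~\ref{def:overlap} for $\sigma(\bx)$ and $\beta_n^{\otimes n}$, using a common eigenbasis for $\sigma_0$ and $\beta_n$.

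An innocent position contributes the factor $1/(1-\mu_n)$ to $P/Q$. A position with letter $x\ne0$ contributes at most $C/\mu_n$ if the eigenvector $|b\rangle$ lies in $\ker\sigma_0$, and at most $C$ otherwise. The first event has $P$-probability $\kappa_x$. If $Z$ counts these independent events, then, $P$-almost surely,
\[
\log(P/Q)\le Z\log(n/w_n)+O(w_n).
\]
Take $\log r=(1-\epsilon/2)Rw_n\log(n/w_n)$. For large $n$,
\[
\Omega(\sigma(\bx),r\beta_n^{\otimes n})\ge P[P/Q\le r]\ge P[Z<(1-\epsilon)Rw_n].
\]
The limit $w_n^{-1}\log\Ex e^{-sZ}\to-v\cdot H(s)$ is finite and differentiable for all real $s$. The G\"artner--Ellis lower bound \cite[Th.~2.3.6]{dz} therefore gives
\[
\limsup\frac{-\log P[Z<(1-\epsilon)Rw_n]}{w_n}\le\sup_{s\ge0}[v\cdot H(s)-s(1-2\epsilon)R]\le(1-2\epsilon)E .
\]
Meanwhile $r/M_n$ is eventually smaller than $e^{-Cw_n}$ for every $C$. Lemma~\ref{lem:main} with $q=0$ yields $\limsup(-\log\Pe)/w_n\le(1-2\epsilon)E<E$, as required.
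\end{IEEEproof}

\begin{cor}\label{cor:log}
For a square root-log channel, the largest message length of covert schemes with $\Pe\to0$ is
\[
\log M=(1+o(1))\,w_n\log(n/w_n)\,\max_{v\in\cV}v\cdot\kappa .
\]
It is attained with no key and a symbol-by-symbol measurement.
\end{cor}
\begin{IEEEproof}
If $v\in\cV$ and $R<v\cdot\kappa$, then $g_{\log}(v)\ge1$ for small $E$, because $H_x'(0)=\kappa_x$. The construction above then works with $r=1$. For the converse, \eqref{eq:beta} gives $D(\sigma_0\|\beta_n)=O(\mu_n)$ and $D(\sigma_x\|\beta_n)\le\kappa_x\log(n/w_n)+O(1)$. Fano's inequality and the Holevo bound, applied for each key, give
\[
(1-\Pe)\log M-\log2\le\frac1{MK}\sum_{m,k}D(\sigma(\bx(m,k))\|\beta_n^{\otimes n})\le w_n\left(\bar v_n\cdot\kappa\,\log\frac n{w_n}+O(1)\right).
\]
Step~1 of the proof of Theorem~\ref{thm:conv} completes the argument.
\end{IEEEproof}

For binary inputs and $\delta_n=n^{-2\xi+o(1)}$, Corollary~\ref{cor:log} reads
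\[
\log M\sim\kappa_1\sqrt{2/\eta_1}\,\left(\tfrac12+\xi\right)\sqrt{n\delta_n}\,\log n .
\]
Every $\xi\in[0,\frac12]$ is compatible with \eqref{eq:delta}; for $\xi=\frac12$, take $\delta_n=(\log n)^3/n$. The upper bound in \cite[Th.~4]{bullock} is thus attained up to $\xi=\frac12$, and by a product measurement.

\section{Discussion}\label{sec:disc}
\subsection{Non-vanishing Covertness Level}
The assumption $\delta_n\to0$, as opposed to $\delta_n=O(1)$, is needed only in Lemma~\ref{lem:mix} with $r>1$. Our converses, and Corollaries~\ref{cor:binary} and~\ref{cor:log}, therefore remain valid when $\delta_n=\delta$ is constant. In that case, our bound on the additional cost of mixing is $O(\delta^2)$, which no longer vanishes relative to $\delta$. We do not determine the exponent for larger alphabets at constant $\delta$.

\subsection{Future Work}
We have not determined the reliability function at low rates for SRL channels that violate the cycle condition. Remark~\ref{rk:needed} indicates the obstacle: the key can hide a set of positions on which Alice runs an ordinary block code, and the low-rate reliability of ordinary codes is open even classically. Our key constraint also concerns deterministic encoders, as in \cite{bullock}. Private randomness at the encoder may relax it.

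\appendices
\section{}\label{ap:mix}
\begin{IEEEproof}[Proof (Lemma~\ref{lem:mix})]
Let $\omega_n$ be the mixture and $\tau=\tau_{\bar v}$. Every one-symbol marginal of $\omega_n$ equals $\tau$, so
\[
D(\omega_n\|\rho_0^{\otimes n})=D(\omega_n\|\tau^{\otimes n})+nD(\tau\|\rho_0).
\]
The last term is $\delta_n(\frac12\eta(\bar v)+o(1))$ by \eqref{eq:taylor}. Write $\tau_{v^j}=\tau+\mu_nA_j$, where $\Tr A_j=0$ and $\sum_jA_j=0$. Then $\Tr[\tau_{v^i}\tau_{v^j}\tau^{-1}]=1+\mu_n^2c_{ij}$, where the numbers $c_{ij}=\Tr[A_iA_j\tau^{-1}]$ are bounded and sum to zero. The relative entropy is at most the Petz--R\'enyi divergence of order two. Hence
\[
0\le D(\omega_n\|\tau^{\otimes n})\le\log\Big[\frac1{r^2}\sum_{i,j}(1+\mu_n^2c_{ij})^n\Big]
=\log\Big[1+\frac{\delta_n}{r^2}\sum_{i,j}c_{ij}+O(\delta_n^2)\Big]=O(\delta_n^2),
\]
which is $o(\delta_n)$.
\end{IEEEproof}

\section{}\label{ap:cover}
\begin{IEEEproof}[Proof (Lemma~\ref{lem:cover})]
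We may draw the words from $p_v$ and replace each one that violates the conditioning event by a fresh draw from $p_{v,\epsilon}$. The expected fraction replaced is at most $Ne^{-cw_n}$. It thus suffices to treat $p_v$.

We use Hayashi's resolvability argument \cite{hayashi15}. Write $\tau=\tau_v^{\otimes n}$, $\rho=\rho(\mathbf X_1)$, and $\bar\rho$ for the sample average. Let $\mathcal E$ be the pinching by the eigenspaces of $\tau$. Their number $\nu$ is polynomial in $n$, and $\rho\preceq\nu\mathcal E(\rho)$. For $0<u\le1$,
\begin{align*}
\Ex D(\bar\rho\|\tau)&\le\Ex\Tr[\rho(\log(\tau+\rho/A_n)-\log\tau)]\\
&\le\Ex\Tr[\mathcal E(\rho)\log(I+\nu\mathcal E(\rho)\tau^{-1}/A_n)]\\
&\le\frac1u\Big(\frac\nu{A_n}\Big)^u\,\Ex\Tr[\rho^{1+u}\tau^{-u}].
\end{align*}
The first line uses symmetry and the operator concavity and monotonicity of the logarithm. The second uses the pinching inequality. The third uses $\log(1+y)\le y^u/u$ and the operator convexity of $y^{1+u}$.

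Keep $u$ fixed. The derivative of $\tau'\mapsto\Tr[\rho_0^{1+u}(\tau')^{-u}]$ at $\rho_0$ vanishes in traceless directions, so $\Tr[\rho_0^{1+u}\tau_v^{-u}]=1+O(\mu_n^2)$. Therefore
\[
\Ex\Tr[\rho^{1+u}\tau^{-u}]=\Big(1+\mu_n\sum_{x\ne0}v_x\big(\Tr[\rho_x^{1+u}\rho_0^{-u}]-1\big)+O(\mu_n^2)\Big)^n .
\]
The sum equals $u\,v\cdot d+O(u^2)$, and $\log\nu=o(w_n)$. For a small enough fixed $u$, we obtain $\Ex D(\bar\rho\|\tau)\le e^{-cw_n}$. Pinsker's and Jensen's inequalities complete the proof.
\end{IEEEproof}

\section{}\label{ap:ns}
\begin{IEEEproof}[Proof (Lemma~\ref{lem:ns})]
Fix an eigenbasis of each $\sigma_x$, and form the product distributions $P,Q$ for $\sigma(\bx)$ and $\sigma(\by)$. If their supports are disjoint, the claim is trivial. Otherwise, let $f(u)=\sum P^{1-u}(rQ)^u$, summed over the common support. For $0<u<1$, this equals $r^u\Tr[\sigma(\bx)^{1-u}\sigma(\by)^u]$.

Let $u$ minimize $f$ on $[0,1]$. Consider the product law $T=P^{1-u}(rQ)^u/f(u)$ on the common support, and put $Z=\log(P/(rQ))$. Then
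\[
\Omega(\sigma(\bx),r\sigma(\by))=f(u)\,\Ex_T\min\{e^{uZ},e^{-(1-u)Z}\}.
\]
The mean $\Ex_TZ=-f'(u)/f(u)$ is zero if $0<u<1$, nonpositive if $u=0$, and nonnegative if $u=1$. In each case, the minimum above is at least $e^{-|Z-\Ex_TZ|}$. Only positions with $x_i\ne y_i$ contribute to the variance of $Z$, and each contributes a bounded amount. By Chebyshev's inequality, $|Z-\Ex_TZ|\le C\sqrt\ell$ with probability at least $\frac12$.
\end{IEEEproof}

\section{}\label{ap:main}
\begin{IEEEproof}[Proof (Lemma~\ref{lem:main})]
Put $L=2/\epsilon\ge2$, and define the one-sided Huber function
\[
h_L(y)=\max_{z\le L}(2yz-z^2)=\begin{cases}y^2,&y\le L,\\ L^2+2L(y-L),&y>L.\end{cases}
\]
Given projectors $P_1,\ldots,P_M$ on a space $\mathcal H$, let $\mathcal K=\bigoplus_m\ran P_m$, and define $W:\mathcal K\to\mathcal H$ by $W(\psi_1,\ldots,\psi_M)=\sum_m\psi_m$. The Gram operator $\Gamma=W^\dagger W$ has blocks $P_iP_j$, and $WW^\dagger=\sum_mP_m$. Set
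\[
\Phi(\{P_m\})=\Tr h_L(\Gamma-I).
\]
We use two claims, proved below.

\begin{claim}\label{cl:bounds}
For every projector $F$ and every measurement $\{\Lambda_m\}$,
\[
\sum_m\Tr[FP_m]-2\Tr F\le\Phi(\{P_m\})\le24L\sum_m\Tr[P_m(I-\Lambda_m)].
\]
\end{claim}

\begin{claim}\label{cl:step}
If the states $\beta_m$ satisfy $\Omega(\beta_i,\beta_j)\ge\epsilon$ for all $i,j$, then
\[
\int_0^1\Phi\big(\{P_m\otimes\{\beta_m>t\}\}\big)\,dt\ge\frac\epsilon2\,\Phi(\{P_m\}).
\]
\end{claim}

Every state $\alpha$ equals $\int_0^1\{\alpha>t\}\,dt$. So the $m$th state in the lemma is the integral over $[0,1]^{q+1}$ of the projector
\[
\{\alpha_m>t_0\}\otimes\{\beta^1_m>t_1\}\otimes\cdots\otimes\{\beta_m^q>t_q\}.
\]
Apply the upper bound of Claim~\ref{cl:bounds} under the integral, and then apply Claim~\ref{cl:step} a total of $q$ times. This gives
\[
24LM\Pe\ge\Big(\frac\epsilon2\Big)^q\int_0^\infty\Phi\big(\{\{\alpha_m>t\}\}\big)\,dt,
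\]
where the integrand vanishes for $t\ge1$. By the lower bound of Claim~\ref{cl:bounds} with $F=\{r\beta>t\}$, the integral is at least $\sum_m\Omega(\alpha_m,r\beta)-2r$. This is \eqref{eq:main}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim~\ref{cl:bounds}]
The operators $\Gamma$ and $S=\sum_mP_m$ have the same nonzero eigenvalues, and $h_L(\gamma-1)\ge[\gamma-2]^+$. Hence $\Phi\ge\Tr[S-2I]^+\ge\Tr[F(S-2I)]$.

For the upper bound we use a Holevo--Curlander type estimate (cf.\ \cite{tyson}). Define $Z:\mathcal H\to\mathcal K$ by $Z\psi=(P_m\Lambda_m\psi)_m$. Then $Z^\dagger Z=\sum_m\Lambda_mP_m\Lambda_m\preceq I$, so
\[
\sum_m\Tr[P_m\Lambda_m]=\Tr[ZW]\le\|W\|_1=\Tr\sqrt\Gamma .
\]
Since $\Tr\Gamma=\dim\mathcal K=\sum_m\Tr P_m$, it follows that
\[
\sum_m\Tr[P_m(I-\Lambda_m)]\ge\tfrac12\Tr[(\sqrt\Gamma-I)^2].
\]
For an eigenvalue $\gamma=1+y\ge0$ we have $(\sqrt\gamma-1)^2\ge y^2/(2(y+2))$. This is at least $y^2/(6L)$ if $y\le L$, and at least $y/6$ if $y>L$. In both cases, $h_L(y)\le12L(\sqrt\gamma-1)^2$.
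\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim~\ref{cl:step}]
Write $Q_m(t)=\{\beta_m>t\}$. For an operator $A$ on $\mathcal K$ with blocks $A_{ij}$, let $T_t(A)$ be the compression of $A\otimes I$ to $\bigoplus_m(\ran P_m\otimes\ran Q_m(t))$. Its blocks are $A_{ij}\otimes Q_i(t)Q_j(t)$. The map $T_t$ is positive and unital, and $T_t(\Gamma)$ is the Gram operator of the projectors $P_m\otimes Q_m(t)$. For Hermitian $A$ and $B$, define
\[
\langle A,B\rangle=\int_0^1\Tr[T_t(A)T_t(B)]\,dt=\sum_{i,j}\Omega(\beta_i,\beta_j)\Tr[A_{ij}B_{ji}].
\]
This symmetric bilinear form has three properties:
\begin{equation}\label{eq:form}
\langle A,B\rangle\ge0\ \text{ if }A,B\succeq0,\qquad
\langle A,A\rangle\ge\epsilon\Tr[A^2],\qquad
\langle I,B\rangle=\Tr B .
\end{equation}
The first follows from the integral. The other two follow from the sum, since $\Tr[A_{ij}A_{ji}]\ge0$ and $\Omega(\beta_i,\beta_i)=1$.

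Split $\Gamma-I=X+Y$ by functional calculus, with $X=\min\{\Gamma-I,L\}$ and $Y=[\Gamma-I-LI]^+$. Then $\Phi(\{P_m\})=\Tr[X^2]+2L\Tr Y$.

For Hermitian $B$ and $Z\preceq LI$, we have $\Tr h_L(B)\ge\Tr[2BZ-Z^2]$. To see this, work in an eigenbasis of $B$ and use $Z_{kk}\le L$ and $\Tr[Z^2]\ge\sum_kZ_{kk}^2$. Taking $B=T_t(X+Y)$ and $Z=T_t(X)$ gives
\begin{equation}\label{eq:var}
\int_0^1\Phi(\{P_m\otimes Q_m(t)\})\,dt\ge\langle X,X\rangle+2\langle X,Y\rangle .
\end{equation}

It remains to bound the cross term. Write $Y=\int_L^\infty\Pi_y\,dy$ with $\Pi_y=\{\Gamma-I>y\}$. Because $\Gamma\succeq0$, we have $X+I\succeq L\Pi_y$ for all $y\ge L$. The three properties in \eqref{eq:form} give
\[
\langle X,\Pi_y\rangle\ge L\langle\Pi_y,\Pi_y\rangle-\langle I,\Pi_y\rangle\ge(L\epsilon-1)\Tr\Pi_y=\Tr\Pi_y .
\]
Integrating over $y$ yields $\langle X,Y\rangle\ge\Tr Y$. The right side of \eqref{eq:var} is therefore at least
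\[
\epsilon\Tr[X^2]+2\Tr Y\ge\frac\epsilon2\left(\Tr[X^2]+2L\Tr Y\right),
\]
which proves the claim.
\end{IEEEproof}

\end{document}
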